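# Most Powerful Non-Bayesian Testing of an Expert.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A potential expert announces a distribution, possibly chosen at random, and is tested on one realization. The truth belongs to a family that depends continuously on a parameter in a Polish space. We construct a test that passes every true prediction with probability one and is most powerful among such tests, up to a category 1 set of parameters that depends on the strategy of the non-expert. Its power equals the local oscillation of the family in total variation. The tests of Dekel and Feinberg and of Olszewski and Sandroni attain this power for two particular families. On binary sequences, one test makes every strategy fail on a set that is both residual and of Hausdorff dimension one. A most powerful test also exists when the non-expert has a private signal with a known prior. The prior cannot be replaced by category: against any Borel test, a non-expert who knows a generic compact set containing the realization can come arbitrarily close to the passing probability guaranteed to an expert. **JEL Classification:** C12, D83

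## 1 Introduction

A tester, Alice, will observe one realization of a stochastic process. Before she does, Bob tells her what he claims is its distribution. He may be an expert. He may also know only that the distribution belongs to some family, and choose his announcement at random with the sole aim of passing. Alice has no prior over the family. We ask how often she can reject such a non-expert without rejecting an expert.

Dekel and Feinberg (2005, 2006) studied the family of all distributions. They showed that each distribution is carried by a category 1 set of realizations, and that only a category 1 set of distributions gives such a set positive probability. Hence Alice can make every fixed prediction fail under a *generic* distribution, that is, under all but a category 1 set of them. Olszewski and Sandroni (2009a) obtained the strongest unrestricted version of this result that we know of. Under their test, even a randomized prediction fails with probability one at a generic realization.

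Two things are left open. First, the families used in applications are themselves of category 1, so these theorems may say nothing about them. If Bob announces a fair coin and the coin in fact has bias 0.9, the test of Olszewski and Sandroni passes him with probability one. Second, Bob may have partial information. Dekel and Feinberg observe that knowing the truth to have a density can be enough to pass, and they raise the case of a Bob who knows a family containing the truth.

By a *model* we mean a family of distributions $P_b$ that depends weak\* continuously on a parameter $b$ in a Polish space. Given a model, we look for a test with two properties.

1. Every prediction, inside or outside the model, passes with probability one when it is true.

2. Whatever strategy Bob uses, for generic $b$ he is rejected with the largest probability that a test with property 1 can guarantee.

Our main result is that such a test exists in every model, and that this probability is

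$$d(b)=\text{the limiting total variation diameter of the model around } b .$$

One fixed prediction holds every test with property 1 to this bound. Thus randomization does not help Bob, and Alice can attain power one exactly when every nonempty open set of parameters has diameter one. The family of all distributions gives the good test of Dekel and Feinberg, and the family of deterministic processes gives the theorem of Olszewski and Sandroni. The result is also stronger in their own setting. Our test makes every strategy fail on a set of realizations of Hausdorff dimension one, while the set on which the test of Olszewski and Sandroni rejects the fair coin has dimension zero.

The earlier literature is largely negative. Foster and Vohra (1998) showed that calibration can be faked. Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008) extended this to wide classes of tests, including all Borel tests that use only the forecasts made along the realized path. Olszewski and Sandroni (2009b) give further limits for general tests. Positive results have been obtained by restricting what Bob may announce (Al-Najjar et al., 2010; Pomatto, 2021) or by giving Alice a prior and letting her reject some experts (Stewart, 2011). We do neither. Closest to our formulation are Sandroni and Shmaya (2013), who measure category relative to the exchangeable processes and apply the test of Olszewski and Sandroni to the limiting frequency. Their method uses the fact that this frequency can be read off the realization. Our theorem needs no such identification, and it covers models in which the best power lies strictly between zero and one.

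The test works with deadlines. Alice fixes open events that are very unlikely at a dense set of parameters and likely at generic ones. Under a generic truth such an event can occur arbitrarily late. Any prediction, however, implies a date after which the event is unlikely to occur for the first time, and Alice rejects Bob if it occurs after that date. Randomizing gives Bob a random date, but a finite one. Letting the prediction choose a cutoff in a fixed shrinking sequence of open sets is the device of Olszewski and Sandroni (2009a). What we add is a choice of events that is optimal for the model.

Section 2 proves the main result. Section 3 treats rejection in finite time and partial information. We show there that a most powerful test still exists when Bob has a private signal whose prior Alice knows, and that this fails when "almost every signal" is replaced by "a generic signal."

## 2 A "Best" Test for Every Model of the Truth

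Let $\Omega$ be a Polish space of realizations and let $\Delta(\Omega)$ be its Borel probability measures with the weak\* topology. Write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. The *sequence space* is $\Omega=\{0,1\}^\infty$. There $\omega|n$ denotes the first $n$ outcomes of $\omega$, and $[u]$ is the cylinder of a finite word $u$, with diameter $2^{-|u|}$. A set is *residual* if its complement is of category 1.

A *test* is a Borel set $R\subset\Delta(\Omega)\times\Omega$. The prediction $\mu$ is rejected on the section $R(\mu)$. The test has *size* $\varepsilon$ if $\mu(R(\mu))\le\varepsilon$ for all $\mu$. A *strategy* is a measure $\zeta\in\Delta(\Delta(\Omega))$, and under the truth $\nu$ it is rejected with probability

$$\beta_R(\zeta,\nu)=\int\nu(R(\mu))\,d\zeta(\mu).$$

A *model* is a continuous map $b\mapsto P_b$ from a nonempty Polish space $B$ to $\Delta(\Omega)$. Its *oscillation* is

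$$d(b)=\inf_{U\ni b}\ \sup_{b',b''\in U}\|P_{b'}-P_{b''}\|, \tag{1}$$

where $U$ ranges over open sets. The function $d$ is upper semicontinuous. We often use that $\nu\mapsto\nu(E)$ is lower semicontinuous for open $E$ and upper semicontinuous for closed $E$. For this and other standard facts on measure and category see Kechris (1995).

We begin with the deadlines. Let $W$ be the intersection of open sets $V_1\supset V_2\supset\cdots$, and write $V_k$ as the union of closed sets $C_{k,1}\subset C_{k,2}\subset\cdots$. In the sequence space we take $C_{k,t}$ to be the union of the cylinders of length $t$ contained in $V_k$. Let $t_k(\mu)$ be the least $t$ with $\mu(V_k\setminus C_{k,t})\le2^{-k}$. This is a finite Borel function of $\mu$. Define

$$R_j(\mu)=\bigcup_{k>j}\left(V_k\setminus C_{k,t_k(\mu)}\right),\qquad R^W=\bigcap_{j\ge 1}R_j. \tag{2}$$

The test $R_j$ has size $2^{-j}$ and open sections, and $R^W$ has size zero.

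**Proposition 1** *Consider any model in which $P_b(W)=0$ for a dense set of $b$. For every strategy $\zeta$ we have $\beta_{R^W}(\zeta,P_b)\ge P_b(W)$ for generic $b$.*

**Proof.** Fix $j$ and put $\beta_j(b)=\beta_{R_j}(\zeta,P_b)$. By Fatou's lemma $\beta_j$ is lower semicontinuous. For rationals $0\le r<r'$ let

$$X=\{b \mid \beta_j(b)\le r \text{ and } P_b(W)>r'\}.$$

We show that $X$ is nowhere dense. Suppose it is dense in a nonempty open set $U$. Choose $\eta\in(0,1)$ with $(1-\eta)(r'-\eta)>r$ and choose $b_0\in U$ with $P_{b_0}(W)=0$. Then choose $k>j$ with $P_{b_0}(V_k)<\eta$, and $t$ with $\zeta\{\mu\mid t_k(\mu)\le t\}>1-\eta$.

The set $\{b\in U\mid P_b(C_{k,t})<\eta\}$ is open and contains $b_0$, so it contains some $b\in X$. For this $b$ we have $P_b(V_k\setminus C_{k,t})>r'-\eta$. Since $V_k\setminus C_{k,t}\subset R_j(\mu)$ whenever $t_k(\mu)\le t$, we get $\beta_j(b)>(1-\eta)(r'-\eta)>r$, contradicting $b\in X$.

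Taking the union over $r,r'$ and $j$ shows that for generic $b$ we have $\beta_j(b)\ge P_b(W)$ for all $j$. Finally, $\beta_j(b)$ decreases to $\beta_{R^W}(\zeta,P_b)$. ■

The choice of $W$ matters. Olszewski and Sandroni (2009a) in effect take the complement of a dense sequence $s^1,s^2,\ldots$ in the sequence space. Precisely, they let $t(i,k)$ be the least $t$ with $\mu([s^i|t]\setminus\{s^i\})\le2^{-k-i}$, and they reject $\mu$ at the points of $\bigcap_k\bigcup_i[s^i|t(i,k)]$ other than the $s^i$.

**Claim 2** *For any dense sequence, the set on which this test rejects the fair coin has Hausdorff dimension zero. It has probability zero under every process whose conditional probabilities lie in $[c,1-c]$ for some $c>0$.*

**Proof.** For the fair coin $t(i,k)=k+i$. So for each $k$ the set is covered by cylinders of lengths $k+1,k+2,\ldots$, one of each length. As $k\to\infty$, both $\sum_i2^{-\gamma(k+i)}$, for any $\gamma>0$, and $\sum_i(1-c)^{k+i}$ tend to zero. ■

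Nor can one simply test with an arbitrary category 1 set. The sequences that have a limiting frequency form such a set, and every stationary process gives it probability one. The main result finds the right $W$ for each model.

**Theorem 3** *Consider any model, let $b_1,b_2,\ldots$ be dense in $B$, and put $\mu^*=\sum_i2^{-i}P_{b_i}$. There is a test $R^*$ of size zero such that:*

1. *For every strategy $\zeta$, we have $\beta_{R^*}(\zeta,P_b)\ge d(b)$ for generic $b$.*
2. *For every test $R$ of size zero and every $b$, we have $P_b(R(\mu^*))\le d(b)$.*

*Given countably many models on $\Omega$, one test of size zero satisfies part 1 in all of them.*

**Proof.** If $R$ has size zero, then $P_{b_i}(R(\mu^*))=0$ for all $i$. Every neighborhood of $b$ contains some $b_i$, and $P_b(R(\mu^*))\le\|P_b-P_{b_i}\|$. This gives part 2.

For part 1, let $Q_b$ be the part of $P_b$ that is absolutely continuous with respect to $\mu^*$, and let $s(b)=1-Q_b(\Omega)$ be the singular mass. We first show that

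$$s(b)\ge d(b)\quad\text{for generic } b. \tag{3}$$

The argument is of the kind used to find points of norm continuity of weakly continuous maps (cf. Namioka, 1974). Since $L^1(\mu^*)$ is separable, there is a sequence $q_1,q_2,\ldots$ that is dense, in total variation, among the finite measures absolutely continuous with respect to $\mu^*$. For rational $\eta>0$ let

$$F_{l,\eta}=\{b\mid P_b(C)\ge q_l(C)-\eta\text{ for every closed } C\subset\Omega\}.$$

This set is closed. By inner regularity of $q_l$, its members satisfy the same inequality for all Borel sets. Hence for $b',b''\in F_{l,\eta}$ and Borel $E$,

$$P_{b'}(E)-P_{b''}(E)=1-P_{b'}(\Omega\setminus E)-P_{b''}(E)\le1-q_l(\Omega)+2\eta. \tag{4}$$

A generic $b$ lies on the boundary of none of the countably many sets $F_{l,\eta}$. Take such a $b$ and any $\eta$, and choose $l$ with $\|q_l-Q_b\|\le\eta$. Then $b$ belongs to $F_{l,\eta}$, and hence to its interior. By (4), $d(b)\le1-q_l(\Omega)+2\eta\le s(b)+3\eta$. This proves (3).

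Next we find a single $\mu^*$-null set that captures this mass at generic parameters. By (3) and the Baire category theorem, there is a countable dense set $D\subset B$ on which $s\ge d$. For $b\in D$ choose a $\mu^*$-null Borel set $N_b$ with $P_b(N_b)=s(b)$. Choose decreasing open sets $V_k\supset\bigcup_{b\in D}N_b$ with $\mu^*(V_k)\le2^{-k}$, and let $W=\bigcap_kV_k$.

The function $b\mapsto P_b(V_k)-d(b)$ is lower semicontinuous and is nonnegative on $D$. So it exceeds $-1/k$ on a dense open set. Intersecting over $k$ gives

$$P_b(W)\ge d(b)\quad\text{for generic } b. \tag{5}$$

On the other hand $\mu^*(W)=0$, so $P_{b_i}(W)=0$ for all $i$. Proposition 1 and (5) show that $R^*=R^W$ satisfies part 1.

For countably many models, take the union of their tests. It still has size zero. ■

In particular, some test of size zero rejects every strategy with probability one for generic $b$ if and only if $d\equiv1$. Indeed, the set $\{d=1\}$ is closed, so it is residual only if it is all of $B$. The exceptional set in part 1 cannot be dispensed with, since $\mu^*$ passes every such test under each $P_{b_i}$.

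**Corollary 4** *On the sequence space there is one test of size zero under which every strategy is rejected with probability one*

1. *under a generic distribution, a generic stationary distribution, and a generic i.i.d. distribution;*
2. *at every point of a residual set of realizations that has Hausdorff dimension one in every cylinder.*

**Proof.** We apply Theorem 3 to five models. In each, every nonempty open set contains two mutually singular measures, so $d\equiv1$.

For $\Delta(\Omega)$, use finitely supported measures with disjoint supports. For the stationary distributions, use the uniform measures on periodic orbits, which are dense (Parthasarathy, 1961). For the i.i.d. distributions, use two different biases. This gives part 1.

The fourth model consists of the point masses, with $B=\Omega$. It shows that the Borel set

$$F_\zeta=\{\omega\mid\zeta\{\mu\mid\omega\in R^*(\mu)\}=1\}$$

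is residual.

The fifth is the compact convex set $\Theta$ of all $\nu$ with $\nu[u]\le(|u|+1)2^{-|u|}$ for every word $u$. Given $\nu\in\Theta$ and $n$, follow $\nu$ for $n$ periods and toss a fair coin afterwards, except that the outcome of period $2n+2$ is set to $0$, or to $1$. The two resulting measures belong to $\Theta$, are mutually singular, and tend to $\nu$ as $n\to\infty$. So by Fubini's theorem $\nu(F_\zeta)=1$ for generic $\nu\in\Theta$.

A generic $\nu\in\Theta$ also charges every cylinder, as one sees by mixing with the fair coin. For each $\gamma<1$, such a $\nu$ gives every cylinder a mass at most a constant times its diameter to the power $\gamma$. By the mass distribution principle, every set of positive $\nu$-measure has dimension one. ■

Dimension one cannot be improved to positive fair-coin measure, because Bob may announce the fair coin.

## 3 Discussion and extensions

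Proposition 1, Theorem 3 and Theorem 7 below hold for every Polish $\Omega$. The other results concern the sequence space. There the same power is available in finite time, at the price of a small size.

**Proposition 5** *For every model on the sequence space and every $\varepsilon>0$ there is a test of size $\varepsilon$ with the following property. For every strategy, for generic $b$, and for every $r<d(b)$, there is an $N$ such that Bob is rejected within $N$ periods with probability greater than $r$.*

**Proof.** Use $R_j$ from (2), with $2^{-j}\le\varepsilon$ and the $W$ of Theorem 3. It contains $R^*$. Its section at $\mu$ is the increasing union over $N$ of the sets $\bigcup_{j<k\le N}(C_{k,N}\setminus C_{k,t_k(\mu)})$, and the $N$th of these depends only on the first $N$ outcomes. Apply part 1 of Theorem 3 and monotone convergence. ■

The deadlines depend on Bob's whole prediction, including histories that do not occur. In general this is unavoidable. By Shmaya (2008), no Borel test that uses only the forecasts along the realized path can have the properties in Corollary 4.

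We turn to partial information. Theorem 3 says what it is worth to Bob to know a model that Alice also knows: at a generic parameter he passes with probability $1-d(b)$. For a separable family of densities with the $L^1$ topology $d\equiv0$, which explains the example of Dekel and Feinberg. If he knows that the truth is $(1-c)Q+c\nu$, with $Q$ given and $\nu\in\Delta(\{0,1\}^\infty)$ unknown, then $d\equiv c$.

For approximate knowledge there is a sharp threshold, of the kind found by Kakutani (1948) for product measures. Fix conditional probabilities $q(u)\in[c,1-c]$, where $c>0$, and errors $0\le\gamma_n\le c/2$. Let $B=\prod_u[-\gamma_{|u|},\gamma_{|u|}]$, and let $P_b$ give the outcome $1$ probability $q(u)+b(u)$ after the history $u$.

**Claim 6** *In this model $d\equiv1$ if $\sum_n\gamma_n^2=\infty$, and $d\equiv0$ otherwise.*

**Proof.** Suppose the series diverges. Given $b$ and $t$, let $b^\pm$ agree with $b$ on words shorter than $t$ and equal $\pm\gamma_{|u|}$ on the others. Put $\sigma=\sum_{n=t}^N\gamma_n^2$. Under $P_{b^\pm}$ the sum $\sum_{n=t}^N\gamma_n(\omega_{n+1}-q(\omega|n))$ equals $\pm\sigma$ plus a sum of martingale differences with total variance at most $\sigma/4$. Chebyshev's inequality, with $N\to\infty$, gives $\|P_{b^+}-P_{b^-}\|=1$. Moreover $b^\pm\to b$ as $t\to\infty$.

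Suppose the series converges. By the chain rule, the relative entropy of $P_{b'}$ with respect to $P_b$ is at most $(4/c)\sum_n\max_{|u|=n}(b'(u)-b(u))^2$. This tends to zero as $b'\to b$, by dominated convergence, and Pinsker's inequality gives $d(b)=0$. ■

So far Alice has known the model, or at least a countable list containing it. Now let Bob privately observe a signal $a$ in a Polish space $A$, which tells him that the truth is $P_{a,b}$ for some $b\in B$. Assume $P_{a,b}$ is Borel in $a$ and continuous in $b$, hence jointly Borel. Alice never sees $a$. She has a prior $\rho$ on it, but still none on $b$. Against her best test, Bob then loses nothing by ignoring his signal.

**Theorem 7** *Let $b_1,b_2,\ldots$ be dense in $B$ and put $\mu^*=\sum_i2^{-i}\int P_{a,b_i}\,d\rho(a)$. There are a test $R^*$ of size zero and a Borel function $\pi:A\times B\to[0,1]$ such that:*

1. *For $\rho$-almost every $a$ and all strategies $\zeta$, we have $\beta_{R^*}(\zeta,P_{a,b})\ge\pi(a,b)$ for generic $b$.*
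2. *For every test $R$ of size zero and $\rho$-almost every $a$, we have $P_{a,b}(R(\mu^*))\le\pi(a,b)$ for generic $b$.*

The null set in part 1 does not depend on $\zeta$, so Bob's strategy may depend on $a$ in any way.

**Proof.** For a Borel set $N\subset\Omega$, a nonempty set $U$ from a countable base of $B$, and a rational $r$, let

$$A(N,U,r)=\{a\mid P_{a,b}(N)>r\text{ for generic } b\in U\}.$$

This set is Borel by the Montgomery–Novikov theorem (Kechris, 1995, Theorem 16.1), and it increases with $N$. Countable unions of null sets are null. Hence one $\mu^*$-null set $W$ maximizes $\rho(A(N,U,r))$ over the $\mu^*$-null sets $N$, for all $(U,r)$ at once. By outer regularity we may take $W$ to be a decreasing intersection of open sets. Put $R^*=R^W$ and $\pi(a,b)=P_{a,b}(W)$.

For almost every $a$ we have $P_{a,b_i}(W)=0$ for all $i$. For each such $a$, Proposition 1 applied to the model $b\mapsto P_{a,b}$ gives part 1.

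For part 2 let $N=W\cup R(\mu^*)$, which is $\mu^*$-null. By maximality, almost every $a$ belongs to none of the sets $A(N,U,r)\setminus A(W,U,r)$. Suppose that for such an $a$ the inequality $P_{a,b}(N)>P_{a,b}(W)$ holds on a second category set of $b$. Then for some rational $r$ the Borel set $\{b\mid P_{a,b}(N)>r\ge P_{a,b}(W)\}$ is of second category, and so it is residual in some basic $U$. This puts $a$ in $A(N,U,r)\setminus A(W,U,r)$, a contradiction. ■

As an example, let the signal be a compact set $K$ of sequences that contains the realization. Let $\mathcal K$ be the space of nonempty compact sets with the Hausdorff metric, and write $K|n=\{\omega|n \mid \omega\in K\}$. The sets $\{K\mid K|n=S\}$ form a base of $\mathcal K$. However thin the sets are, a prior suffices for full power as long as they have no isolated points. The proof uses a standard random covering (cf. Erdős, Kunen and Mauldin, 1981).

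**Claim 8** *For every prior $\rho$ on the perfect sets in $\mathcal K$ there is a test of size zero such that, for $\rho$-almost every $K$, every strategy is rejected with probability one at a generic point of $K$.*

**Proof.** List the words as $u_1,u_2,\ldots$. Let $x_i(K)$ be the leftmost point of $K\cap[u_i]$, or of $K$ if this intersection is empty. Let $\mu^*$ be the distribution of $x_i(K)$ when $K$ has law $\rho$ and $i$ is drawn independently with probability $2^{-i}$.

Fix $i,l\ge1$ and put $\eta=2^{-i-l}$. Form a set $O$ by including each cylinder of length $n$ independently with probability $\eta$. The expected value of $\mu^*(O)$ is $\eta$. If $K$ is perfect and meets $[u_i]$, the number of words in $K|n$ extending $u_i$ tends to infinity with $n$. So for large $n$ the expected $\rho$-measure of the sets $K$ that meet $[u_i]$ but miss $[u_i]\cap O$ is at most $\eta$. By Markov's inequality, some choice $O_{i,l}$ makes both measures at most $3\eta$.

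Let $V_k=\bigcup_{l\ge k}\bigcup_iO_{i,l}$ and $W=\bigcap_kV_k$. Then $\mu^*(W)=0$, so for almost every $K$ the dense subset $\{x_i(K)\}$ of $K$ misses $W$. By the Borel–Cantelli lemma, for almost every $K$ each $V_k$ is dense in $K$, and so $W$ is residual in $K$. Apply Proposition 1 to the point masses on $K$. ■

Finally, we ask whether the prior on the signal can be replaced by category. Dekel and Feinberg motivate category by its duality with measure, but here the two notions lead to opposite conclusions. Alice can still defeat every fixed prediction. Yet no test, even one that uses the whole prediction, withstands randomization.

**Theorem 9** *Let $\Omega$ be the sequence space.*

1. *There is a test of size zero such that, for generic $K\in\mathcal K$, every prediction is rejected at a generic point of $K$.*
2. *Let $R$ be any test of size $\varepsilon$. For generic $K\in\mathcal K$ and every $\delta>0$, there is a strategy $\zeta$ with $\zeta\{\mu\mid\omega\in R(\mu)\}\le\varepsilon+\delta$ for all $\omega\in K$.*

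**Proof.** For part 1 and each word $u$ of length $n$, select the first word $x$ of length $n$ that minimizes $\mu[ux]$. Let $E_n(\mu)$ be the union of the selected cylinders $[ux]$, so that $\mu(E_n(\mu))\le2^{-n}$. Reject $\mu$ on $\limsup_nE_n(\mu)$. This test has size zero. For generic $K$ there are infinitely many $n$ such that $K|2n$ contains all extensions of the words in $K|n$. For such a $K$, every set $\bigcup_{n\ge N}E_n(\mu)$ is open and dense in $K$, which proves part 1.

For part 2, fix $\delta>0$ and put $\alpha=\varepsilon+2\delta$. It suffices to obtain the bound $\alpha$ for generic $K$, since we can then intersect over a sequence $\delta\to0$. We enlarge the test, find a compact set of predictions on which it is well behaved, and apply a minimax theorem, as in Sandroni (2003).

*Step 1: enlarging the test.* Call a set *simple* if it has the form $\bigcup_uD_u\times[u]$ with each $D_u\subset\Delta(\Omega)$ Borel. Simple sets are closed under countable unions and finite intersections. We claim that for every Borel $E\subset\Delta(\Omega)\times\Omega$ and every $\eta>0$ there are simple sets $H\supset E$ and $H'\supset E^c$ with $\mu(H(\mu)\cap H'(\mu))\le\eta$ for all $\mu$.

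The sets $E$ with this property include the rectangles $D\times[u]$ and are closed under complements. Given such sets $E_n$, $n\ge1$, take $H_n,H_n'$ with accuracy $\eta2^{-n-1}$ and put $H=\bigcup_nH_n$. Let $N(\mu)$ be the least $N$ with $\mu(H(\mu)\setminus\bigcup_{n\le N}H_n(\mu))\le\eta/2$. This function is Borel, so $H'(\mu)=\bigcap_{n\le N(\mu)}H_n'(\mu)$ defines a simple set. The pair $H,H'$ works for $\bigcup_nE_n$, and the claim follows.

Thus $R$ is contained in a simple test $R'=\bigcup_uD_u\times[u]$ of size $\varepsilon+\delta$. Each $D_u$ has the Baire property. Hence there is a set $G=\bigcap_{j\ge0}G_j$, with each $G_j$ open and dense in $\Delta(\Omega)$, such that $R'$ is relatively open in $G\times\Omega$. Call $K$ *passable* if some $\zeta$ satisfies $\zeta\{\mu\mid\omega\in R'(\mu)\}\le\alpha$ for all $\omega\in K$.

In Steps 2 to 4 we fix an arbitrary function $h$ on the nonnegative integers with $h(n)>n$. We construct $0=n_0<m_0<n_1<m_1<\cdots$ with $m_j=h(n_j)$, and a passable set that branches freely between $n_j$ and $m_j$ for every $j$.

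*Step 2: a compact set of predictions.* A *kernel* at level $n$ assigns to each word of length $n$ a distribution over its continuations, which are either all infinite or all of one finite length. Write $p\otimes\kappa$ for a distribution $p$ on $\{0,1\}^n$ followed by the kernel $\kappa$. Call $p$ *admissible* if it is strictly positive and $p\otimes\kappa\in G$ for generic $\kappa\in\Delta(\Omega)^{2^n}$. The trivial distribution at level $0$ is admissible.

Let $m>n$, and consider the dense open set of $\kappa$ that give positive probability to all continuations up to level $m$. Splitting $\kappa$ at level $m$ is a homeomorphism from this set onto the product of two spaces: the strictly positive kernels $q$ from level $n$ to level $m$, and $\Delta(\Omega)^{2^m}$. By the Kuratowski–Ulam theorem, an admissible $p$ therefore has two properties.

(a) For generic $q$, the distribution $p\otimes q$ is admissible.

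(b) For generic $\kappa$, the measure $p\otimes\kappa$ lies in $G$, and its marginals at all levels $m>n$ are admissible.

Let $Z_0$ consist of the trivial distribution. Suppose $Z_j$ is a finite set of admissible distributions at level $n_j$, and put $m_j=h(n_j)$. By (a) and compactness, for each $p\in Z_j$ we can choose finitely many kernels $q$ from level $n_j$ to level $m_j$, with $p\otimes q$ admissible, such that every kernel is within $\delta2^{-j-1}$ of one of them in total variation after every word. Let $Y_j$ be the finite set of the resulting distributions $p\otimes q$.

Choose one $\kappa$ that satisfies (b) for all $y\in Y_j$. Since $G_j$ is open, there is $n_{j+1}>m_j$ such that $G_j$ contains every measure that agrees at level $n_{j+1}$ with some $y\otimes\kappa$. Let $\kappa_j$ be $\kappa$ truncated at level $n_{j+1}$, and put $Z_{j+1}=\{y\otimes\kappa_j\mid y\in Y_j\}$.

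Let $Z$ be the set of measures whose marginal at level $n_j$ lies in $Z_j$ for every $j$. It is compact and contained in $G$.

*Step 3: the strategy.* Let $\mathcal C$ be the convex set of $\nu\in\Delta(\Omega)$ such that

$$\nu[wz]=\nu[w]\,\kappa_j(w,z)\qquad\text{whenever } |w|=m_j,\ |wz|=n_{j+1}, \tag{6}$$

for all $j$. Given $\nu\in\mathcal C$, build $\mu\in Z$ by choosing at each stage a kernel $q$ within $\delta2^{-j-1}$ of the conditional distribution of $\nu$ from level $n_j$ to level $m_j$. From $m_j$ to $n_{j+1}$ both measures follow $\kappa_j$. Coupling them block by block gives $\|\mu-\nu\|\le\delta$, and so $\nu(R'(\mu))\le\alpha$.

The function $\beta_{R'}$ on $\Delta(Z)\times\mathcal C$ is affine in each variable. It is lower semicontinuous in $\zeta$, because $R'$ is relatively open in $Z\times\Omega$, and $\Delta(Z)$ is compact. Under these conditions the minimax theorem of Fan (1953) gives

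$$\min_\zeta\sup_\nu\beta_{R'}(\zeta,\nu)=\sup_\nu\min_\zeta\beta_{R'}(\zeta,\nu)\le\alpha.$$

Fix a minimizer $\zeta$ and put $\varphi(\omega)=\zeta\{\mu\mid\omega\in R'(\mu)\}$. Then $\varphi$ is lower semicontinuous, and $\int\varphi\,d\nu\le\alpha$ for all $\nu\in\mathcal C$.

*Step 4: the passable set.* For a word $w$ whose length is some $n_j$ or $m_j$, let $v(w)$ be the supremum of $\int\varphi\,d\nu$ over the distributions $\nu$ on $[w]$ that satisfy (6) for all blocks beginning at a level $m_i\ge|w|$. The empty word has value at most $\alpha$.

If $|w|=n_j$ and $|wx|=m_j$, then $v(wx)\le v(w)$, since every distribution allowed for $wx$ is allowed for $w$. If $|w|=m_j$, mixing nearly optimal distributions gives $v(w)\ge\sum_z\kappa_j(w,z)v(wz)$. So there is a word $z_j(w)$ of length $n_{j+1}-m_j$ with $v(wz_j(w))\le v(w)$. Let

$$L=\{\omega\mid \omega|n_{j+1}=(\omega|m_j)\,z_j(\omega|m_j)\text{ for all } j\}.$$

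For $\omega\in L$ and every $j$ we have $\inf_{[\omega|n_j]}\varphi\le v(\omega|n_j)\le\alpha$. Lower semicontinuity gives $\varphi(\omega)\le\alpha$. Hence $L$ and all its nonempty compact subsets are passable.

*Step 5: genericity.* A strategy $\zeta$ witnesses that $K$ is passable exactly when $\zeta(\bigcup_{u\text{ a prefix of }w}D_u)\le\alpha$ for every word $w$ with $[w]\cap K\ne\emptyset$. This condition is Borel in $(\zeta,K)$. So the passable sets form an analytic subset of $\mathcal K$, which has the Baire property.

Suppose this subset is not residual. Then there are a nonempty open set $\mathcal D_0$ and dense open sets $\mathcal D_1\supset\mathcal D_2\supset\cdots$ whose intersection $\bigcap_{n\ge0}\mathcal D_n$ contains no passable set. For each $n$ there are finitely many nonempty $S\subset\{0,1\}^n$. We can therefore choose $h(n)>n$ so that each such $S$ is the projection of some $S'\subset\{0,1\}^{h(n)}$ with $\{K\mid K|h(n)=S'\}\subset\mathcal D_n$.

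Construct $L$ for this $h$, and define $K$ recursively. Given $K|n_j=S$, put $K|m_j=S'$ and $K|n_{j+1}=\{wz_j(w)\mid w\in S'\}$. Then $K\subset L$, so $K$ is passable. But $K\in\mathcal D_{n_j}$ for all $j$, so $K\in\bigcap_n\mathcal D_n$. This contradiction completes the proof. ■

It follows that Theorem 7 is false with "generic $a$" in place of "almost every $a$," whatever prediction is used for $\mu^*$. To see this, let $A$ be the residual set of perfect members of $\mathcal K$ and let $B=\Omega$. Let $P_{K,b}$ be the point mass at the image of $b$ under the homeomorphism of $\Omega$ onto $K$ that matches successive branchings. Part 2 of Theorem 9 would force $\pi=0$ generically. Then $\mu^*$ would pass every test of size zero at a generic point of a generic $K$, contrary to part 1.

Thus, when Bob's private information is described only by category, a test that defeats every fixed prediction cannot always be strengthened to defeat every strategy. We do not have a formula for the best power in that case.
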